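# A dichotomy for strong structural controllability of networks over a finite library of uncertain nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which models of node uncertainty admit a scalable test for strong structural controllability. Fix a finite library of node types, each an arbitrary set of strictly proper linear systems with given numbers of inputs and outputs. Node parameters may be known, bounded, nonlinearly related, or shared between nodes. The nodes are connected to each other, and to any number of external inputs, by zero/nonzero/arbitrary patterns. We prove a dichotomy governed by a single condition on the library. If the condition holds, controllability of every network is equivalent to a fixed number of pattern rank tests, with one row per node input and output, and can be decided in linear time. If it fails, the problem is coNP-hard. In that case we also show, without any complexity assumption, that replacing the nodes by patterns requires exponentially many rank tests in the worst case. We evaluate the condition for three classes of node systems.

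## I. Introduction

The subject of this paper is controllability of a large network in which neither the node systems nor the link weights are known exactly. The links are described by pattern matrices, which declare each weight to be zero, nonzero or arbitrary. The network is *strongly structurally controllable* if every admissible choice of node systems and weights yields a controllable system.

Jia, Shali, van Waarde, Camlibel and Trentelman [1] found a scalable test for this property. Their nodes are single-input single-output pattern systems, each actuated in one state and measured in one state. They substitute one of six standard systems of dimension at most two for each node, after which two pattern rank tests decide controllability. They leave multi-input multi-output nodes open.

A pattern also discards much of what is known about a physical component. One constant may occur in several entries, a damping ratio may be known, and several components may be identical. We therefore ask a more general question: *for which descriptions of the nodes does a test of this kind, or any efficient exact test, exist?*

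For systems with independent pattern entries, strong structural controllability is well understood [2]–[4] and can be verified in linear time [5]. Ni et al. [6] consider multi-input multi-output pattern nodes. Their exact test uses the full state space, and their reduced conditions are only necessary. Sufficient conditions are available when entries are constrained to be equal [7], or when the spectra of the nodes are restricted [8]. Necessity is obtained in [8] for one-dimensional nodes.

Networks with known nodes and known weights are treated in [9], [10]. For *weak* structural controllability, efficient tests cover fixed entries and parameters that enter with rank one [11], [12]. On the negative side, particular robust rank problems, such as nonsingularity of interval matrices, are known to be hard [13]. Each of these results concerns a specific model. We are not aware of an earlier classification over all node models.

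Our contributions are as follows. Throughout, the library of node types is finite and fixed, nodes have no direct feedthrough, link weights vary independently, and the number of external inputs is part of the instance.

1. We introduce a condition on the library, called *tameness*, which involves only isolated nodes. For every tame library, a fixed number of pattern rank tests decides controllability in linear time, whatever the state space dimensions of the nodes.
2. For every library that is not tame, controllability is coNP-hard, and exponentially many pattern substitutions are needed. Thus, unless P = NP, the substitution idea of [1], suitably extended, succeeds whenever any polynomial-time algorithm does.
3. We evaluate tameness for nodes with unknown inertias and rank-one parameters, for known minimal nodes, and for arbitrary families of mass-spring-damper nodes. For instance, nodes with known damping ratio $\zeta\ge0$ and independently uncertain natural frequencies give a linear-time problem if $\zeta=0$ or $\zeta\ge1$, and a coNP-hard problem otherwise.

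The form of the result, and the role played by closure under unions, are inspired by Schaefer's dichotomy for Boolean constraints [14]. That theorem does not apply directly here. Our variables are complex while the weights are real, and all constraints depend on a common unknown frequency.

Section II collects facts about pattern matrices, and Section III states the problem. Section IV defines tameness. Section V contains the main theorem, which is applied in Section VI. Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

A *pattern matrix* $\mathcal M$ has entries in $\{0,*,?\}$. Its class $\mathcal P(\mathcal M)$ consists of the real matrices that are zero at the entries $0$ and nonzero at the entries $*$. We say that $\mathcal M$ has *full row rank* if every matrix in $\mathcal P(\mathcal M)$ has independent rows. We write $\mathcal I$ for a diagonal pattern with diagonal entries $*$, $\operatorname{supp}w$ for the set of positions at which a vector $w$ is nonzero, and $\mathrm i$ for the imaginary unit.

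A column of $\mathcal M$ *excludes* a set $S$ of rows if exactly one of its entries in $S$ differs from $0$, and that entry is $*$. A set excluded by no column is a *fort*. The name comes from zero forcing [15]. We count the empty set as a fort. The next lemma is essentially the rank criterion of [4].

**Lemma 1.** *Let $\mathcal M$ be a pattern matrix.*

*(i) If $w$ is complex and $w^\top M=0$ for some $M\in\mathcal P(\mathcal M)$, then $\operatorname{supp}w$ is a fort.*

*(ii) If $w$ is real and $\operatorname{supp}w$ is a fort, then $w^\top M=0$ for some $M\in\mathcal P(\mathcal M)$.*

*(iii) A union of forts is a fort.*

*(iv) $\mathcal M$ has full row rank if and only if it has no nonempty fort. This can be decided in time linear in the number of rows, columns and entries different from $0$.*

*Proof.* For (i), a sum with exactly one nonzero term does not vanish.

For (ii), treat each column separately. If it has a $?$ in $\operatorname{supp}w$, choose its other entries admissibly and solve for that one. Otherwise it has either no $*$ in $\operatorname{supp}w$, and any choice works, or $h\ge2$ of them. In the latter case choose these entries so that their products with the entries of $w$ are $1,\dots,1,1-h$.

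For (iii), a column that excludes $S\cup S'$ also excludes whichever of $S,S'$ contains its $*$.

The equivalence in (iv) follows from (i) and (ii). To test it, start with all rows, and delete the row of the $*$ whenever a column excludes the current set. No row of a fort is ever deleted, so the process ends at the largest fort. With one counter per column it takes linear time. ∎

Statement (ii) fails for complex vectors, as $w=(1,\mathrm i)^\top$ and $\mathcal M=(*,*)^\top$ show. This is one of two sources of hardness below.

## III. Networks over a Library

**Definition 2.** A *library* consists of a finite nonempty set of *types* $a$, integers $r_a,p_a\ge1$, a nonempty set $\Theta$, and nonempty sets $\mathcal F_a(\theta)$, $\theta\in\Theta$, of real systems $(A,B,C)$ with $r_a$ inputs and $p_a$ outputs. The inputs and outputs of a type are its *ports*.

No regularity is required of these sets, and their members may have different state space dimensions. The parameter $\theta$ will be common to all nodes, whereas the choice within $\mathcal F_a(\theta)$ is made separately at each node. Identical but unknown nodes are thus described by singletons $\mathcal F_a(\theta)$. When $\Theta$ is a singleton we omit $\theta$.

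A *network* $(\mathbf a,\mathcal W,\mathcal H)$ consists of a list of types $\mathbf a=(a_1,\dots,a_N)$ and patterns $\mathcal W\in\{0,*,?\}^{r\times p}$ and $\mathcal H\in\{0,*,?\}^{r\times m}$, where $r=\sum_k r_{a_k}$ and $p=\sum_k p_{a_k}$. A *realization* is obtained by choosing
$$\theta\in\Theta,\qquad (A_k,B_k,C_k)\in\mathcal F_{a_k}(\theta),\qquad W\in\mathcal P(\mathcal W),\qquad H\in\mathcal P(\mathcal H).$$
With $A=\operatorname{diag}(A_1,\dots,A_N)$, and likewise for $B$ and $C$, its dynamics are
$$\dot x=(A+BWC)x+BHu. \tag{1}$$
The network is *controllable* if all its realizations are. Its *size* is $N+m$ plus the number of entries of $\mathcal W$ and $\mathcal H$ different from $0$.

If some member of some $\mathcal F_a(\theta)$ is uncontrollable, then so is every network containing type $a$. Such types can be discarded, so we assume the following throughout.

**Assumption 3.** The pair $(A,B)$ of every member of every $\mathcal F_a(\theta)$ is controllable.

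**Problem 4.** Characterize the libraries for which controllability of networks can be decided efficiently, and give a scalable test for each of them.

**Example 5.** As in [1], our running example is mechanical. For a nonempty set $D\subseteq\mathbb R^2$, consider one type consisting of the systems
$$\ddot y+c\dot y+\ell y=v,\qquad (c,\ell)\in D, \tag{2}$$
with state $(y,\dot y)$, input $v$ and output $y$. Here $c$ and $\ell$ are damping and stiffness per unit mass, and the input gain has been absorbed into the link weights. The set $D$ may express any tolerances or relations between the two constants.

## IV. Algebraic Conditions at the Ports

A *scenario* is a pair $\omega=(\theta,\lambda)\in\Theta\times\mathbb C$. Let $R_a(\omega)$ be the set of *port vectors* $(\xi,\eta)\in\mathbb C^{r_a}\times\mathbb C^{p_a}$ such that
$$z^\top(\lambda I-A)=\eta^\top C,\qquad z^\top B=\xi^\top \tag{3}$$
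for some $(A,B,C)\in\mathcal F_a(\theta)$ and some complex $z$. This set contains $0$ and is closed under multiplication by complex scalars. It need not be closed under addition.

A *solution* of a network at $\omega$ is a vector $(\xi,\eta)\in\mathbb C^r\times\mathbb C^p$ whose part at each node $k$ lies in $R_{a_k}(\omega)$, and which satisfies
$$\eta^\top=\xi^\top W,\qquad \xi^\top H=0 \tag{4}$$
for some $W\in\mathcal P(\mathcal W)$ and $H\in\mathcal P(\mathcal H)$. The next lemma is the Hautus test written at the ports; compare [10].

**Lemma 6.** *A network is uncontrollable if and only if it has a nonzero solution at some scenario. Every nonzero solution has $\xi\ne0$.*

*Proof.* The last claim follows from (4). Suppose that $z\ne0$ satisfies $z^\top[\,\lambda I-A-BWC\;\;BH\,]=0$ for some realization. Then $\xi^\top=z^\top B$ and $\eta^\top=\xi^\top W$ form a solution. If $\xi=0$, then $z^\top[\,\lambda I-A\;\;B\,]=0$, contrary to Assumption 3.

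Conversely, given a nonzero solution, take the node systems and vectors provided by (3), and stack these vectors into $z$. By (4), $z^\top[\,\lambda I-A-BWC\;\;BH\,]=0$. Since $\xi\ne0$, also $z\ne0$. ∎

We retain only finitely much information about each scenario. Define
$$\begin{aligned}\mathcal U_a(\omega)&=\{\text{unions of sets }\operatorname{supp}w\text{ with }w\in R_a(\omega)\},\\ \mathcal U^{\mathbb R}_a(\omega)&=\{\operatorname{supp}w: w\in R_a(\omega),\ w\text{ real}\}.\end{aligned}$$
The tuple $\mathcal U(\omega)=(\mathcal U_a(\omega))_a$ is the *signature* of $\omega$, and $\mathcal U^{\mathbb R}(\omega)$ is defined likewise. Tuples are compared type by type, so $\mathcal U^{\mathbb R}(\omega)\subseteq\mathcal U(\omega)$.

A scenario is *active* if some set in its signature contains an input port. By Lemma 6, nonzero solutions occur only at active scenarios. The *maximal signatures* are the inclusion-maximal signatures of active scenarios. Their number, denoted by $\kappa$, is finite because there are finitely many types and ports.

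**Definition 7.** A library is *tame* if for every active scenario $\omega$ there is a scenario $\omega'$ with
$$\mathcal U(\omega)\subseteq\mathcal U^{\mathbb R}(\omega').$$

Equivalently, every maximal signature equals $\mathcal U^{\mathbb R}(\omega')$ for some $\omega'$. The frequency in $\omega'$ need not be real.

**Example 8.** The port vectors of (2) at $\lambda$ are the multiples of $(1,\lambda^2+c\lambda+\ell)$ with $(c,\ell)\in D$. The support $\{\mathrm{in}\}$ occurs when $\lambda$ is a pole of some member. The support $\{\mathrm{in},\mathrm{out}\}$ occurs when $\lambda$ fails to be a pole of some member. It is the support of a real port vector exactly when $\lambda^2+c\lambda+\ell$ is real and nonzero for some member.

## V. Scalable Conditions and the Dichotomy

We first formalize tests that replace nodes by patterns.

**Definition 9.** A *substitution* $\sigma$ for a list $\mathbf a$ assigns to each node $k$ a pattern $\mathcal K_k$ with one row per port and any number of further, *internal* rows. Let $\mathcal K^{\rm in},\mathcal K^{\rm out},\mathcal K^{\rm int}$ be the input, output and internal rows of $\operatorname{diag}(\mathcal K_1,\dots,\mathcal K_N)$, and put
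$$\mathcal M_\sigma(\mathcal W,\mathcal H)=\begin{bmatrix}\mathcal W&\mathcal H&\mathcal K^{\rm in}\\ \mathcal I&0&\mathcal K^{\rm out}\\ 0&0&\mathcal K^{\rm int}\end{bmatrix}. \tag{5}$$
A set of substitutions is *exact* for $\mathbf a$ if, for all $\mathcal W$ and $\mathcal H$, the network $(\mathbf a,\mathcal W,\mathcal H)$ is controllable precisely when (5) has full row rank for every $\sigma$ in the set.

This covers replacement by pattern systems, as in [1]. Indeed, take
$$\mathcal K^{\rm in}=[\,0\;\;\mathcal I\,],\qquad \mathcal K^{\rm out}=[\,\hat{\mathcal C}\;\;0\,],\qquad \mathcal K^{\rm int}=[\,\hat{\mathcal A}\;\;\hat{\mathcal B}\,].$$
Eliminating the port rows turns (5) into the rank test for $[\,\hat A+\hat BW\hat C\;\;\hat BH\,]$, since nonsingular diagonal scalings preserve pattern classes.

**Lemma 10.** *Let $\mathcal V$ be a family of subsets of a $q$-element set that contains $\emptyset$ and is closed under unions. There is a pattern with $q$ rows and fewer than $2^q$ columns whose forts are exactly the members of $\mathcal V$.*

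*Proof.* Each $S\notin\mathcal V$ has an element $j$ that lies in no member of $\mathcal V$ contained in $S$. Introduce a column with $*$ at $j$, with $0$ on $S\setminus\{j\}$, and with $?$ outside $S$. It excludes exactly the sets $S'$ with $j\in S'\subseteq S$. These include $S$ and no member of $\mathcal V$. ∎

The *standard substitution* of a signature $\mathcal U$ assigns to every node of type $a$ the pattern that Lemma 10 gives for $\mathcal U_a$. It has no internal rows. We can now state the main result.

**Theorem 11.** *Fix a library satisfying Assumption 3.*

*(a) If the library is tame, the standard substitutions of its $\kappa$ maximal signatures form an exact set for every list of nodes. Controllability is thus equivalent to full row rank of $\kappa$ patterns with $r+p$ rows, and can be decided in time linear in the size of the network.*

*(b) If the library is not tame, deciding controllability of networks is coNP-hard. Moreover, there are $\varepsilon>0$ and lists of arbitrarily large length $N$ for which no set of fewer than $2^{\varepsilon N}$ substitutions is exact.*

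The lower bound in (b) allows substitutes of any size, and different substitutes for nodes of the same type. For tame libraries, the proof also identifies exactly which information about the nodes matters.

**Corollary 12.** *Two tame libraries with the same types and ports have the same controllable networks if and only if they have the same maximal signatures.*

**Remark 13.** For single-input single-output types, the tests in (a) have $2N$ rows. The first equation in (3) has more unknowns than equations, so Assumption 3 gives $R_a(\omega)\neq\{0\}$. This leaves six possible families $\mathcal U_a(\omega)$. They are the families at $\lambda=0$ of the six standard systems in [1].

The algorithm in (a) uses a finite table that depends only on the library. Suppose that the library has bounded state space dimensions and a semialgebraic description with rational coefficients. Then each statement "some scenario has $\mathcal U(\omega)=\mathcal U$ and $\mathcal U^{\mathbb R}(\omega)=\mathcal V$" is a first-order sentence over the reals. Tameness and the table can therefore be computed once by quantifier elimination [16]. We do not claim that this preliminary step is efficient in general.

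In (b), "coNP-hard" cannot be replaced by "coNP-complete" unless NP equals $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals [17].

**Proposition 14.** *There is a library consisting of one known system with integer matrices for which uncontrollability of networks is $\exists\mathbb R$-complete.*

## VI. Conditions for Three Classes of Node Systems

Unless stated otherwise, $\Theta$ is a singleton in this section.

We begin with nodes of the form $M\dot x=A(\rho)x+B(\rho)v$, $y=C(\rho)x$, where
$$\begin{bmatrix}A(\rho)&B(\rho)\\ C(\rho)&0\end{bmatrix}=S_0+\sum_j\rho_jf_jg_j^\top. \tag{6}$$
The real matrix $S_0$ and the real vectors $f_j,g_j$ are known. The matrix $M$ ranges over all real nonsingular diagonal matrices, and each $\rho_j$ ranges independently over either $\mathbb R$ or $\mathbb R\setminus\{0\}$. This separation of exact constants from uncertain physical parameters follows [11]. It allows, for example, one damper constant to appear in four entries. Taking $S_0=0$ and unit vectors $f_j,g_j$ gives all multi-input multi-output pattern systems, with arbitrary input and output patterns.

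**Proposition 15.** *Every library of types (6) that satisfies Assumption 3 is tame, with $\kappa\le2$.*

*Proof.* Put $x=M^{-1}z$ and $h=\operatorname{col}(x,\eta)$ in (3). The conditions become the linear equations
$$h^\top S_0+\sum_j\beta_jg_j^\top=[\,\gamma^\top\;\;\xi^\top\,],\qquad \alpha_j=h^\top f_j, \tag{7}$$
together with $\beta_j=\rho_j\alpha_j$ and $\gamma=\lambda Mx$. The last two relations imply the following conditions on supports:

- $\alpha_j=0$ implies $\beta_j=0$, and the converse holds if $\rho_j$ must be nonzero;
- $\operatorname{supp}\gamma=\operatorname{supp}x$ if $\lambda\neq0$, and $\gamma=0$ if $\lambda=0$.

Take finitely many such tuples $(x,\eta,\xi,\alpha,\beta,\gamma)$ at the same $\lambda$. A generic real combination of their real and imaginary parts solves (7), whose coefficients are real and fixed. Its support is the union of their supports, so it also satisfies the two conditions. We can therefore solve for admissible real $\rho$ and $M$, with $\lambda$ replaced by $1$ if $\lambda\ne0$. Hence $\mathcal U(0)\subseteq\mathcal U^{\mathbb R}(0)$, and $\mathcal U(\lambda)\subseteq\mathcal U^{\mathbb R}(1)$ for all $\lambda\ne0$. ∎

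**Example 16.** One repeated parameter can destroy tameness. Consider $\dot x=\rho x+v$, $y=x$, with $x\in\mathbb R^2$ and $\rho\in\mathbb R$ unknown. The port vectors are $(\xi,(\lambda-\rho)\xi)$. At real $\lambda$, both $\{\mathrm{in}_1\}$ and $\{\mathrm{in}_2,\mathrm{out}_2\}$ are supports, but their union is not a support at any $\lambda$. Controllability is therefore coNP-hard for networks of this node. Failure of closure under unions is the second source of hardness.

Next, let each type $a$ be one known system $(A,B,C)$, so that $R_a(\lambda)$ is a subspace. For a set $I$ of outputs and a set $J$ of inputs with $|I|=|J|\ge0$, define
$$\pi_{a,I,J}(s)=\det\begin{bmatrix}s\,\mathrm{Id}-A&B_J\\-C_I&0\end{bmatrix},$$
where $B_J$ and $C_I$ are the corresponding columns and rows. These are the characteristic polynomial and the zero polynomials of the square subsystems. Let $Z(\lambda)=\{(a,I,J):\pi_{a,I,J}(\lambda)=0\}$.

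**Proposition 17.** *A library of known, controllable and observable systems is tame if and only if for every $\lambda\in\mathbb C$ there is a $\lambda'\in\mathbb C$ such that $Z(\lambda')=Z(\lambda)$ and every $R_a(\lambda')$ has a basis of real vectors.*

Real bases always exist at real $\lambda'$. The library is therefore tame if all those $\pi_{a,I,J}$ that are not identically zero have only real roots. A single minimal single-input single-output system is always tame, because $R_a(\lambda)$ is a coordinate axis at each pole and zero.

If the library contains the integrator, whose port vectors are the multiples of $(1,\lambda)$, then $\lambda'$ must be real. If, in addition, the nonzero polynomials $\pi_{a,I,J}$ are pairwise coprime, tameness holds exactly when each nonconstant one has a real root. Thus
$$\Big\{\frac1s,\ \frac1{s^2+1}\Big\}\quad\text{is coNP-hard, whereas}\quad\Big\{\frac1s,\ \frac1{(s^2+1)(s+1)}\Big\}\quad\text{has a linear-time test.}$$

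Finally, we settle the running example.

**Proposition 18.** *The library (2) is tame if and only if $D$ is a singleton, or $c^2\ge4\ell$ for some $(c,\ell)\in D$, or two distinct members of $D$ have the same $c$.*

*Proof.* A singleton is tame by Example 8. Otherwise, identify $(c,\ell)$ with $d(s)=s^2+cs+\ell$. Distinct monic quadratics have distinct sets of roots, so the only maximal signature is $\{\emptyset,\{\mathrm{in}\},\{\mathrm{in},\mathrm{out}\}\}$. Tameness then means that $d(\lambda)=0$ and $d'(\lambda)\in\mathbb R\setminus\{0\}$ for some $\lambda$ and some members $d,d'$.

Suppose that a member $d$ has real roots, and let $d'$ be another member. Either $d'$ is nonzero at a root of $d$, or $d'$ has a further real root at which $d$ is nonzero. In both cases the library is tame.

If no member has a real root, then $d(\lambda)=0$ implies $\lambda\notin\mathbb R$ and $d'(\lambda)=(c'-c)\lambda+\ell'-\ell$. This number is real and nonzero exactly when $c'=c$ and $\ell'\ne\ell$. ∎

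**Example 19.** Let $D=\{(2\zeta\nu,\nu^2):1\le\nu\le2\}$, with a known damping ratio $\zeta\ge0$. For $\zeta=0$ and for $\zeta\ge1$, one pattern rank test decides controllability of every network. For $0<\zeta<1$ the problem is coNP-hard. If all nodes share the same unknown $\nu$, so that $\Theta=[1,2]$, then Example 8 shows that the library is tame for every $\zeta$.

## VII. Conclusion and Discussion

We have classified finite libraries of strictly proper node systems under pattern interconnections. Tame libraries reduce to a fixed number of pattern rank tests on the ports. All other libraries give a coNP-hard problem and admit no such reduction.

The proof of Theorem 11 uses no property of the set over which $\lambda$ ranges. It therefore gives the same dichotomy for stabilizability, after restricting scenarios to $\operatorname{Re}\lambda\ge0$ and assuming stabilizable nodes. Observability follows by transposition.

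Our hardness proof uses a growing number of external inputs, and the theorem does not classify the problem when that number is fixed. It also does not cover dependent link weights, such as symmetric or diffusive coupling between nodes, or determine the exact complexity class of each library that is not tame.

## Appendix: Proofs

### A. Proof of Theorem 11(a)

Suppose that the network is uncontrollable. By Lemma 6 it has a nonzero solution $(\xi,\eta)$ at an active scenario $\omega$. Let $\sigma$ be the standard substitution of a maximal signature containing $\mathcal U(\omega)$, and put $S=\operatorname{supp}(\xi,\eta)$. By (4) and Lemma 1(i), no column in the first two block columns of (5) excludes $S$. By Lemma 10, no column in the third does. So (5) does not have full row rank.

Conversely, suppose that (5) has a nonempty fort $S$ for the standard substitution of a maximal signature $\mathcal U$. By tameness, $\mathcal U=\mathcal U^{\mathbb R}(\omega)$ for some $\omega$. By Lemma 10, the part of $S$ at node $k$ is the support of a real vector in $R_{a_k}(\omega)$. Stack these vectors into a real vector $(\xi,\eta)$ with support $S$. Lemma 1(ii) gives $W_0\in\mathcal P(\mathcal W)$, $H\in\mathcal P(\mathcal H)$ and $E\in\mathcal P(\mathcal I)$ with
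$$\xi^\top W_0+\eta^\top E=0,\qquad \xi^\top H=0.$$
Then (4) holds with $W=-W_0E^{-1}\in\mathcal P(\mathcal W)$, so the network is uncontrollable.

Each standard substitution adds a bounded number of rows, columns and entries per node. The running time follows from Lemma 1(iv). ∎

### B. Encoding constraints by networks

The remaining hardness results rest on one construction, which is valid for every library.

A *pattern equation* in distinct complex variables has the form $x=\sum_j\tau_jx_j$ with $\tau_j\in\{*,?\}$. The sum may be empty. The equation is satisfied if it holds for some real coefficients that are nonzero where $\tau_j=*$. Coefficients are chosen separately for each equation. Satisfaction is unaffected by multiplying any one variable by a nonzero real number. The equation corresponds to a pattern column with $*$ at $x$ and $\tau_j$ at $x_j$.

A *rooted system* $\Phi$ has finitely many complex variables, including a *root* $t$, and finitely many pattern equations and *node constraints* $(x_1,\dots,x_q)\in R_a$. Each variable occurs at most once among all node constraints, and $t$ occurs in none.

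We call $\Phi$ *solvable at* $\omega$ if all its conditions can be met with $R_a=R_a(\omega)$ and $t\ne0$. Multiplying all variables by a common complex number, we may then take $t=1$. The system $\Phi\wedge\Psi$ is obtained from disjoint copies of $\Phi$ and $\Psi$ by identifying their roots. It is solvable at $\omega$ if and only if both $\Phi$ and $\Psi$ are.

Fix a maximal signature $\mathcal U$, and define
$$\Omega_{\mathcal U}=\{\omega:\mathcal U(\omega)=\mathcal U\},\qquad L=\{(a,S,j): j\in S\in\mathcal U_a\}.$$
Let $G$ be the rooted system that has, for each $(a,S,j)\in L$, a new tuple $w$ subject to
$$w\in R_a,\qquad w_h=0\ \ (h\notin S),\qquad w_j=*\,t.$$
These conditions ask for a port vector with $j\in\operatorname{supp}w\subseteq S$. Such vectors exist for all $j\in S$ exactly when $S\in\mathcal U_a(\omega)$. Hence
$$G\text{ is solvable at }\omega\iff\mathcal U\subseteq\mathcal U(\omega). \tag{8}$$
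By maximality, this is equivalent to $\omega\in\Omega_{\mathcal U}$.

**Lemma 20.** *From a rooted system $\Phi$ one can construct in polynomial time a network $\mathbf N(\Phi)$ that is uncontrollable if and only if $\Phi$ is solvable at some $\omega\in\Omega_{\mathcal U}$. Its number of nodes is linear in the number of variables of $\Phi$, and its list of nodes does not depend on the pattern equations of $\Phi$.*

*Proof.* Since $\mathcal U$ is the signature of an active scenario, there is a type $b$ with an input port $e$ that belongs to a member of $\mathcal U_b$.

Take two disjoint copies of $\Phi\wedge G$, with roots $t_1$ and $t_2$. For every variable, introduce a node of type $b$, called its *carrier*, and identify the variable with port $e$ of that node. For every node constraint $(x_1,\dots,x_q)\in R_a$, introduce a further node of type $a$, with ports $y_1,\dots,y_q$. Impose the following equations on the ports:

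- (E1) all pattern equations of both copies;
- (E2) $y_j=*\,x_j$ for every node constraint and every $j$;
- (E3) $y=\,?\,t_1+\,?\,t_2$ for every port $y$ of every carrier, except $t_1$ and $t_2$ themselves.

All right-hand sides involve only input ports, and every output port is the left-hand side of exactly one equation. The equations for the output ports therefore define the columns of a pattern $\mathcal W$. Every other equation involves only input ports and defines a column of $\mathcal H$. For the resulting network $\mathbf N(\Phi)$, condition (4) is equivalent to (E1)–(E3).

Suppose that $\mathbf N(\Phi)$ has a nonzero solution at $\omega$. If $t_1=t_2=0$, then (E3) and (E2) force every port to vanish. So one of the roots is nonzero. In its copy, replace each $x_j$ that occurs in a node constraint by $y_j$. By (E2), this multiplies $x_j$ by a nonzero real number, so the pattern equations remain satisfied. The node constraints now hold as well. Thus $\Phi\wedge G$ is solvable at $\omega$, and $\omega\in\Omega_{\mathcal U}$ by (8).

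Conversely, let $\Phi$ be solvable at $\omega\in\Omega_{\mathcal U}$. Then $\Phi\wedge G$ has a solution with $t=1$. Use it in the first copy, use $\mathrm i$ times it in the second, and put $y_j=x_j$. Some vector of $R_b(\omega)$ is nonzero at $e$, so each carrier can be given a port vector with the required value there. Equations (E1) and (E2) hold by construction. Equations (E3) hold because $t_1=1$ and $t_2=\mathrm i$ span $\mathbb C$ over $\mathbb R$. We obtain a nonzero solution, and Lemma 6 completes the proof. ∎

### C. Proof of Theorem 11(b)

Since the library is not tame, we can fix a maximal signature $\mathcal U$ that differs from $\mathcal U^{\mathbb R}(\omega)$ for every $\omega$.

**Step 1: variables that can be nonzero separately but not all together.** Define a rooted system $T$ as follows. For each type $a$ and each nonempty $S\in\mathcal U_a$, introduce one tuple $w\in R_a$ with $w_h=0$ for $h\notin S$. For each $j\in S$, introduce a variable $x_\iota$, indexed by $\iota=(a,S,j)\in L$, with the two equations
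$$x_\iota=\,?\,w_j,\qquad x_\iota=\,?\,t. \tag{9}$$
For $\omega\in\Omega_{\mathcal U}$, let $\Delta(\omega)$ be the family of the sets $\{\iota:x_\iota\ne0\}$ that arise from solutions of $T$ at $\omega$ with $t=1$. This family has three properties.

- It is closed under taking subsets, because any $x_\iota$ can be reset to zero.
- It contains every singleton $\{\iota\}$, $\iota=(a,S,j)$. Indeed, since $S\in\mathcal U_a(\omega)$, there is a port vector $w$ with $w_j=1$ and $\operatorname{supp}w\subseteq S$. Take $x_\iota=t=1$ and set all remaining variables to zero.
- It does not contain $L$. Otherwise, by (9), each tuple $w$ would be real with support exactly $S$. This would give $\mathcal U^{\mathbb R}(\omega)=\mathcal U$.

**Step 2: a switch.** The family $\Delta(\omega)$ may depend on $\omega$, so we first fix it. Choose $\omega_0\in\Omega_{\mathcal U}$ for which $\Delta:=\Delta(\omega_0)$ is inclusion-maximal. For $J\subseteq L$, let $T_J$ be $T$ with the additional equations $x_\iota=*\,t$, $\iota\in J$. It is solvable at $\omega\in\Omega_{\mathcal U}$ if and only if $J\in\Delta(\omega)$. Hence
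$$G'=\bigwedge_{J\in\Delta}T_J$$
is solvable at $\omega\in\Omega_{\mathcal U}$ if and only if $\Delta(\omega)=\Delta$.

Let $J$ be a minimal subset of $L$ that is not in $\Delta$. By Step 1 it exists and contains two distinct elements $\iota,\iota'$. Call $T_{J\setminus\{\iota,\iota'\}}$ a *switch*, with *terminals* $x^+=x_\iota$ and $x^-=x_{\iota'}$.

Suppose that $\Delta(\omega)=\Delta$ and $t=1$. The terminals cannot both be nonzero, since $J\notin\Delta$. They can take the values $(1,0)$ and $(0,1)$, since $J\setminus\{\iota'\}$ and $J\setminus\{\iota\}$ belong to $\Delta$, and the terminals are real and may be rescaled.

Let $\Phi_n$ be the conjunction of $G'$ and $n$ switches, with terminals $x_1^\pm,\dots,x_n^\pm$. The sizes of $G'$ and of a switch depend only on the library.

**Step 3: coNP-hardness.** Take a 3-SAT formula in $n$ variables. Represent the two literals of the $j$th variable by $x_j^+$ and $x_j^-$. For each clause, add to $\Phi_n$ the equation
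$$t=\sum_x\,?\,x,$$
where $x$ runs over the terminals representing its literals.

A satisfying assignment gives a solution at $\omega_0$, with the true literals equal to $1$. Conversely, a solution at any $\omega\in\Omega_{\mathcal U}$ forces $\Delta(\omega)=\Delta$. Every clause then has a nonzero terminal, and no two opposite terminals are both nonzero. Declaring the $j$th variable true when $x_j^+\ne0$ satisfies the formula.

Lemma 20 now gives, in polynomial time, a network that is controllable exactly when the formula is unsatisfiable.

**Step 4: the number of substitutions.** For a set $X$ of terminals, add to $\Phi_n$ the equations $t=\,?\,x$, $x\in X$, and let $\mathbf N_X$ be the network given by Lemma 20. It is uncontrollable if and only if $X$ contains at most one terminal of each switch. All these networks have the same list of nodes, of length $N$ with $n\le N=O(n)$. Suppose that a set of fewer than $2^n/3$ substitutions is exact for this list.

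There are $2^n$ sets $X$ that contain exactly one terminal of each switch. For each of them, choose a substitution $\sigma_X$ in the exact set and a nonempty fort $F_X$ of the corresponding matrix (5) for $\mathbf N_X$.

The fort $F_X$ contains a port. Otherwise it would also be a fort of $\mathcal M_{\sigma_X}(0,\mathcal I)$, although the network with $\mathcal W=0$ and $\mathcal H=\mathcal I$ is controllable by Assumption 3. It follows that $F_X$ contains $t_1$ or $t_2$. If it contained neither, the columns of (E3) would rule out every carrier port, and those of (E2) every other port.

There are thus three possibilities for $F_X\cap\{t_1,t_2\}$. By the pigeonhole principle, some $X\ne Y$ satisfy
$$\sigma_X=\sigma_Y=:\sigma,\qquad F_X\cap\{t_1,t_2\}=F_Y\cap\{t_1,t_2\}.$$
By Lemma 1(iii), $F=F_X\cup F_Y$ is a fort of (5) for $\sigma$ and $\mathbf N_\emptyset$.

Each additional column for $\mathbf N_{X\cup Y}$ has a $*$ at a root $t_h$, a $?$ at the corresponding copy $x$ of a terminal, and zeros elsewhere. Say that this terminal belongs to $X$. If $t_h\in F$, then $t_h\in F_X$, and so $x\in F_X\subseteq F$. Hence no additional column excludes $F$, and the test $\sigma$ fails for $\mathbf N_{X\cup Y}$.

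However, $X\cup Y$ contains both terminals of some switch, so this network is controllable. This contradicts exactness. Every exact set therefore has at least $2^n/3$ members, which proves the bound. ∎

### D. Proof of Corollary 12

Sufficiency follows from Theorem 11(a). For necessity, let $\mathcal U$ be a maximal signature of the first library, and let $\Phi$ consist of a root only. The network $\mathbf N(\Phi)$ is uncontrollable over the first library, and hence over the second.

The argument in Lemma 20 that turns a nonzero solution into a solution of $G$ holds over either library, and so does (8). Thus $\mathcal U$ is contained in a signature of the second library, and therefore in a maximal one. The same holds with the libraries interchanged. Distinct maximal signatures of one library are incomparable, so the two collections coincide. ∎

### E. Proof of Proposition 14

Membership in $\exists\mathbb R$ follows from Lemma 6. For hardness, we use that real solvability of systems of equations of the forms $x=1$, $x+y=z$ and $xy=z$ is $\exists\mathbb R$-complete. This follows from the completeness of polynomial feasibility [17] by naming intermediate results.

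Let $A$ be block diagonal with three blocks $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and let $C$ be a zero row. At $\lambda=\mathrm i$, the vectors $z$ in (3) are $(u,\mathrm iu,\alpha,\mathrm i\alpha,\beta,\mathrm i\beta)^\top$ with $u,\alpha,\beta\in\mathbb C$. We can therefore choose an integer matrix $B$ such that the input part of a port vector is
$$(w_1,\dots,w_8)=\big(u,\ \alpha,\ \beta,\ u-\alpha,\ u+\mathrm i\alpha,\ u+\mathrm i\beta,\ u+\mathrm i(\alpha+\beta),\ \alpha+\mathrm i\beta\big).$$
The first three entries show that $(A,B)$ is controllable. Only $\lambda=\pm\mathrm i$ are active. By conjugation, they have the same signature and the same solvable rooted systems. By Lemma 20, it suffices to encode the given equations at $\lambda=\mathrm i$.

A *cell* is a new node constraint together with $w_1=*\,t$, $w_2=\,?\,t$ and $w_3=\,?\,t$. For $t=1$, it says that $u,\alpha,\beta$ are real and $u\ne0$. For each real unknown $x$, introduce a variable $X$ and a cell with $w_5=*X$. This forces $\operatorname{Re}X\ne0$, and we read $X$ as the number $x=\operatorname{Im}X/\operatorname{Re}X$. Add one further cell for each equation:

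- for $x=1$, impose $w_4=0$ and $w_5=*X$;
- for $x+y=z$, impose $w_5=*X$, $w_6=*Y$ and $w_7=*Z$;
- for $xy=z$, impose $w_5=*X$, $w_6=*Z$ and $w_8=\,?\,Y$.

In the first case $u=\alpha=ux$. In the second, $\alpha=ux$, $\beta=uy$ and $\alpha+\beta=uz$. In the third, $\alpha=ux$, $\beta=uz$ and $\beta=\alpha y$. Each cell can thus be satisfied exactly when its equation holds. ∎

### F. Proof of Proposition 17

Fix a type $a$. By observability, the solutions $(z,\eta)$ of the first equation in (3) form a space of dimension $p_a$. By controllability, this space maps injectively onto $R_a(\lambda)$. So $\dim R_a(\lambda)=p_a$ for every $\lambda$.

We use three elementary facts about a subspace. Its supports are exactly the unions of its minimal nonempty supports. A vector with minimal nonempty support is determined by that support up to a scalar. Such vectors span the subspace.

The last two facts show that $\mathcal U_a^{\mathbb R}(\lambda)=\mathcal U_a(\lambda)$ implies that $R_a(\lambda)$ has a real basis. The converse follows by taking generic real combinations of real and imaginary parts.

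Call a set $P$ of $p_a$ ports *determining* at $\lambda$ if no nonzero vector of $R_a(\lambda)$ vanishes on $P$. Write $P$ as the inputs in $J$ together with the outputs outside $I$, where $|I|=|J|$. By (3), $P$ is determining if and only if $\pi_{a,I,J}(\lambda)\ne0$. A set contains a nonempty support exactly when its complement contains no determining set. Hence $Z(\lambda)$ determines $\mathcal U(\lambda)$.

Now suppose that $\mathcal U(\lambda)\subseteq\mathcal U(\lambda')$. If $P$ is not determining at $\lambda$, then some nonempty support avoids it, and so it is not determining at $\lambda'$. If $P$ is determining at $\lambda$, then for each $j\in P$ some support meets $P$ exactly in $\{j\}$. These supports also occur at $\lambda'$. The projection of $R_a(\lambda')$ onto the coordinates in $P$ is therefore surjective, and hence injective. Thus $Z(\lambda)=Z(\lambda')$.

We conclude that $\mathcal U(\lambda)\subseteq\mathcal U^{\mathbb R}(\lambda')$ holds exactly when $Z(\lambda)=Z(\lambda')$ and every $R_a(\lambda')$ has a real basis. Finally, if $\lambda$ is inactive, then $R_a(\lambda)=\{0\}\times\mathbb C^{p_a}$ for every $a$, and $\lambda'=\lambda$ meets this condition. ∎

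## References

[1] J. Jia, B. M. Shali, H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, "Scalable controllability analysis of structured networks," arXiv:2012.09087, 2020.

[2] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, pp. 123–138, 1979.

[3] N. Monshizadeh, S. Zhang and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[4] J. Jia, H. J. van Waarde, H. L. Trentelman and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353, 2019.

[5] A. Weber, G. Reissig and F. Svaricek, "A linear time algorithm to verify strong structural controllability," in *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[6] Y. Ni, X. Lou, J. Jiao and J. Jia, "Strong structural controllability of structured networks with MIMO node systems," arXiv:2305.10747, 2023.

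[7] J. Jia, H. L. Trentelman, N. Charalampidis and M. K. Camlibel, "Strong structural controllability of colored structured systems," arXiv:2003.02168, 2020.

[8] S. S. Mousavi, A. Kouvelas and K. H. Johansson, "Modal strong structural controllability for networks with dynamical nodes," arXiv:2108.12171, 2021.

[9] S. Hara, T. Hayakawa and H. Sugata, "LTI systems with generalized frequency variables: A unified framework for homogeneous multi-agent dynamical systems," *SICE J. Control Meas. Syst. Integr.*, vol. 2, 2009.

[10] T. Zhou, "On the controllability and observability of networked dynamic systems," *Automatica*, vol. 52, pp. 63–75, 2015.

[11] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[12] Y. Zhang and T. Zhou, "Structural controllability of an NDS with LFT parameterized subsystems," *IEEE Trans. Autom. Control*, vol. 64, pp. 4920–4935, 2019.

[13] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, pp. 1–9, 1993.

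[14] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. 10th ACM Symp. Theory of Computing*, 1978, pp. 216–226.

[15] B. Brimkov, C. C. Fast and I. V. Hicks, "Computational approaches for zero forcing and related problems," *European J. Oper. Res.*, vol. 273, pp. 889–903, 2019.

[16] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] J. Matoušek, "Intersection graphs of segments and ∃ℝ," arXiv:1406.2636, 2014.
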